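\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{cleveref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\K}{\mat K}
\newcommand{\I}{\mat I}
\newcommand{\w}{\vec w}
\newcommand{\y}{\vec y}
\newcommand{\z}{\vec z}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bigO}{\mathcal O}
\DeclareMathOperator{\ld}{logdet}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{The Price of Not Knowing the Noise in D-Optimal Sensor Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

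\begin{document}
\maketitle

\begin{abstract}
The D-optimal placement of $k$ sensors for a Gaussian process depends on the noise variance, yet placement methods based on column subset selection never use that variance. We ask how close one placement can be to optimal at all noise levels simultaneously. We give a randomized algorithm, with cost linear in the number of candidates and polynomial in $k$, whose output is within $k+\bigO(\log k)$ of the optimal log-determinant at every noise level. To leading order, this matches Nikolov's guarantee for a single known noise level. No placement, however it is computed, can guarantee a loss below $(\log 2-o(1))k$. We then show that the fraction of the optimal information gain that can be guaranteed at all noise levels is $(1+o(1))\log\log k/\log k$. A deterministic algorithm attains this fraction, and it cannot be improved even for the squared exponential kernel. The main tool for the first result is a bound on the expected reciprocal determinant under volume sampling.
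\end{abstract}

\section{Introduction}

Sensors that monitor a spatial field are usually installed before any measurements exist. Suppose that the field is a Gaussian process (GP) with covariance matrix $\K$ on $n$ candidate locations, and that the measurements carry independent Gaussian noise of variance $\eta^2$. A D-optimal design is a set $S$ of $k$ locations that maximizes $\ld(\I+\eta^{-2}\K_S)$, which is twice the expected information gain. The best design depends on $\eta$. Precise sensors should be spread out to see many modes of the field, while noisy sensors do better by reinforcing a few strong modes.

Chen, Ji and Saibaba~\cite{cjs} place sensors by applying Golub--Klema--Stewart (GKS) column selection to $\K$ or to a Nystr\"om approximation of it. Their algorithms share a feature that the paper does not pursue: $\eta$ is not an input. Their Theorem~1 and Corollary~1 therefore show that a single design is within
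\begin{equation}\label{eq:gks}
k\log\bigl(1+f^2k(n-k)\bigr)
\end{equation}
of the optimum for every $\eta$, where $f>1$ is a pivoting parameter. Their benchmark, the greedy algorithm, obtains a fraction $1-1/e$ of the optimum, but it must be given $\eta$.

This contrast raises the question studied here. \emph{How much must be lost by a design that is chosen without knowing the noise level?} Only the product $\eta^{-2}\K$ enters the criterion, so such a design also needs no estimate of the signal variance.

\subsection{Contributions and Outline of Paper}
We measure the loss in both of the ways that appear in~\cite{cjs}, as a difference and as a ratio.
\begin{itemize}
\item \textbf{Additive loss (\Cref{ssec:add}):} We reweight the candidates and draw one volume sample. The resulting design loses at most $k+\bigO(\log k)$ at all noise levels, for any $n$. A loss of $k\log2-\bigO(k^{3/4})$ is unavoidable, so the guarantee is asymptotically within a factor $1.45$ of the best possible.
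\item \textbf{Relative loss (\Cref{ssec:rel}):} The largest fraction of the optimum that can be guaranteed at all noise levels is $(1+o(1))\log\log k/\log k$. We attain it in $\bigO(nk^2\log\log k)$ flops. In the worst case, GKS obtains a fraction of at most $1/k$.
\item \textbf{A bound for volume sampling (\Cref{ssec:moment}):} We bound the expectation of $1/\det(\I+t\K_S)$ for every $t>0$, under a distribution of $S$ that does not depend on $t$.
\end{itemize}
The proofs are collected in \Cref{sec:proofs}. The results are theoretical, and costs refer to exact arithmetic.

\subsection{Related work}
When $\eta$ is known, the problem is maximum-entropy sampling for $\I+\eta^{-2}\K$. The greedy algorithm obtains a fraction $1-1/e$ of the optimum~\cite{nwf} and has additive loss at most $2\log k!$~\cite{cm,ers}. Ipsen and Saibaba~\cite{is} give related bounds for pivoted QR and Cholesky factorizations. The best polynomial-time additive guarantee that we know in terms of $k$ alone is $k+o(k)$, due to Nikolov~\cite{nik}; Li and Xie~\cite{lx} refine it in terms of $n$. These two papers round a convex relaxation of the given instance, so their designs change with $\eta$. Guarantees for a design that is independent of $\eta$ are implicit in~\cite{cjs} and in the earlier work of Eswar, Rao and Saibaba~\cite{ers}. The best of them is~\eqref{eq:gks}.

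Designs that hedge against an uncertain model have a long history. Examples are maximin designs for polynomial regression~\cite{df}, robust submodular selection~\cite{kmgg}, and robust designs for Bayesian inverse problems~\cite{alm,caa}. We are not aware of earlier work that determines the worst-case cost of an unknown noise level for a fixed number of sensors.

Several of our ingredients are borrowed. Relaxations based on elementary symmetric polynomials appear in~\cite{ns,ms}, and we solve ours by the vertex-direction method analyzed by Khachiyan~\cite{kha}. Volume sampling is used to round relaxed designs in~\cite{nst,dlm}, and the second of these papers also works with the union of a determinantal sample and an independent sample. The identity for independent sampling in \Cref{lem:moment} extends the one in~\cite{nik}. Combining solutions at geometrically spaced scales is a standard device in simultaneous optimization~\cite{gm}.

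\section{Background}

\subsection{Notation}
Throughout, $\K\in\mathbb R^{n\times n}$ is symmetric positive semidefinite with rank at least $k\ge2$, and logarithms are natural. A \emph{design} is a subset of $\{1,\dots,n\}$ of size $k$. For an index set $S$, we write $\K_S$ for the principal submatrix and $\w^S=\prod_{i\in S}w_i$. The same notation applies to tuples with repeated indices. The entrywise product of two vectors is $\w\circ\y$.

Let $E_j(\mat A)$ be the sum of the $j\times j$ principal minors of $\mat A$, with $E_0=1$. This is the $j$th elementary symmetric polynomial of the eigenvalues, and $\det(\I+t\mat A)=\sum_jt^jE_j(\mat A)$. For weights $\w\ge\vec0$, define
\[
g_j(\w):=\sum_{|J|=j}\w^J\det\K_J=E_j\bigl(\diag(\w)^{1/2}\,\K\,\diag(\w)^{1/2}\bigr).
\]
The polynomial $g_j$ is homogeneous of degree $j$ and affine in each variable. At the indicator vector of $S$ it equals $E_j(\K_S)$. If $g_j(\w)>0$, then $g_i(\w)>0$ for all $i\le j$.

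\subsection{Regret and Efficiency}
Write $t=\eta^{-2}$ and
\[
\phi_t(S):=\ld(\I+t\K_S),\qquad \phi_t^*:=\max_{|T|=k}\phi_t(T).
\]
The function $\phi_t(S)$ is nondecreasing in $S$. It is also nondecreasing and concave in $t$, and it vanishes at $t=0$. We define the \emph{regret} and the \emph{efficiency} of a design by
\[
\reg(S):=\sup_{t>0}\bigl(\phi_t^*-\phi_t(S)\bigr),\qquad
\eff(S):=\inf_{t>0}\frac{\phi_t(S)}{\phi_t^*}.
\]
In both definitions, the competing design may change with $t$. Letting $t\to\infty$ shows that the regret is finite exactly when $\K_S$ is nonsingular.

\subsection{Greedy Pivoted Cholesky}
Let $C_j$ be the set of the first $j$ pivots of the Cholesky factorization of $\K$ with greedy (complete) pivoting. By~\cite[Theorem 11]{cm},
\begin{equation}\label{eq:cm}
\det\K_J\le(j!)^2\det\K_{C_j}\qquad\text{whenever }|J|=j\le k.
\end{equation}
If $|T|=m\le k$, this gives $E_j(\K_T)\le2^m(m!)^2E_j(\K_{C_m})$ for all $j$. Hence
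\begin{equation}\label{eq:chol}
\phi_t(T)\le\phi_t(C_m)+m\log(2m^2)\qquad\text{for all }t>0.
\end{equation}

\section{Proposed Methods}

Given only $\K$ and $k$, we seek a design with small regret (\Cref{ssec:add}) or large efficiency (\Cref{ssec:rel}). We show in \Cref{ssec:summary} that the two goals require different algorithms.

\subsection{Reweighted Volume Sampling}\label{ssec:add}
\Cref{alg:rvs} distributes a total weight of $k$ over the candidates so as to nearly maximize $g_k$. It then draws a volume sample from the reweighted covariance matrix. Both stages use only the $k\times k$ principal minors of $\K$, which describe the noise-free problem.

\begin{algorithm}[!ht]
\caption{Reweighted volume sampling}\label{alg:rvs}
\begin{algorithmic}[1]
\Require Covariance matrix $\K$, number of sensors $k$
\Ensure Design $S$ and weights $\w$
\State $\w\gets$ indicator vector of $C_k$
\While{some index $i$ has $\tau_i:=\partial_i\log g_k(\w)>1+1/k$}
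\State $s\gets1-1/\tau_i$, \quad $\w\gets\frac{k}{k+s}(\w+s\vec e_i)$
\EndWhile
\State Draw a design $S$ with probability $\w^S\det\K_S/g_k(\w)$
\end{algorithmic}
\end{algorithm}

The quality of the sample is certified by the computable number
\[
\Delta:=\max_{0\le j\le k}\log\frac{e^{-j}g_j(\w)}{E_j(\K_S)}\ \ge0.
\]

\begin{theorem}\label{thm:add}
\Cref{alg:rvs} uses $n\poly(k)$ flops, and $\Ex\Delta\le3\log(k+1)+5$. Its output satisfies, for every design $T$,
\begin{equation}\label{eq:coef}
E_j(\K_T)\le e^{1+\Delta}\Bigl(\frac{ek}{j}\Bigr)^jE_j(\K_S),\qquad1\le j\le k.
\end{equation}
Consequently $\reg(S)\le k+1+\Delta$, and
\[
\Ex\Bigl[\,\sup_{t>0}\bigl(\phi_t^*-\phi_t(S)\bigr)\Bigr]\le k+3\log(k+1)+6.
\]
\end{theorem}
\begin{proof}
See \Cref{ssec:addproof}.
\end{proof}

We may repeat the last line of the algorithm until $\Delta\le6\log(k+1)+10$. By Markov's inequality this takes at most two draws on average, and the regret is then $k+\bigO(\log k)$ with certainty. For scale, the sea surface temperature experiment in~\cite{cjs} has $n=44{,}219$ and $k=250$. With $f=2$, the bound~\eqref{eq:gks} is about $4400$, while the bound on the expected regret in \Cref{thm:add} is below $273$.

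The next result shows that a regret linear in $k$ is forced even when computation is free.

\begin{theorem}\label{thm:addlow}
Let $1\le j\le k-2$, and put
\[
\beta:=\log\binom kj,\qquad \gamma:=\beta-4j^{1/2}\beta^{1/4}-2\log k.
\]
There are a covariance matrix $\K$ of rank $k$ and a design $T$ such that every design $S$ has $\reg(S)\ge\gamma$, and every design $S$ of finite regret has $E_j(\K_T)\ge e^\gamma E_j(\K_S)$. For $j=\lfloor k/2\rfloor$, we have $\gamma=k\log2-\bigO(k^{3/4})$.
\end{theorem}
\begin{proof}
See \Cref{ssec:addlowproof}.
\end{proof}

If $\log k=o(j)$ and $j=o(k)$, then $\gamma=j\log(ek/j)-o(j)$. In this range the factor $(ek/j)^j$ in~\eqref{eq:coef} is therefore optimal up to $e^{o(j)}$. In particular, its constant $e$ cannot be lowered.

\subsection{Multiscale Greedy Selection}\label{ssec:rel}
An additive bound says little when $\phi_t^*$ is much smaller than $k$. To control the ratio, we divide the budget among several noise levels that are computed from $\K$.

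Let $k$ be large, and set $\epsilon:=1/\log\log k$ and $R:=\epsilon^2\log k$. Define thresholds by $\theta_0:=\epsilon$ and
\[
\theta_j:=\begin{cases}R\,\theta_{j-1}&\text{if }R\,\theta_{j-1}\le k/\log^2k\quad\text{(a long step)},\\
(1+\epsilon)\theta_{j-1}&\text{otherwise\quad(a short step)}.\end{cases}
\]
Stop at the first index $L$ with $\theta_L\ge k\log k$, and put $m:=\lfloor k/(L+3)\rfloor$. Let $G(s)$ be the set obtained by $m$ greedy steps for $\phi_s$, each of which adds an index of largest gain. Computing $G(s)$ takes $\bigO(nm^2)$ flops~\cite{czz}.

\begin{algorithm}[!ht]
\caption{Multiscale greedy selection}\label{alg:ms}
\begin{algorithmic}[1]
\Require Covariance matrix $\K$, number of sensors $k$
\Ensure Design $S$
\State $H\gets$ indices of the $m$ largest diagonal entries of $\K$
\State $S\gets H\cup C_m$
\For{$j=0,\dots,L$}
\State Find by bisection $s_j\le s_j'\le(1+\epsilon)s_j$ such that
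\Statex \hspace{4em}$\phi_{s_j}(G(s_j))\le\theta_j\le\phi_{s_j'}(G(s_j'))$
\State $S\gets S\cup G(s_j')$
\EndFor
\State Add arbitrary indices to $S$ until $|S|=k$
\end{algorithmic}
\end{algorithm}

In the next two theorems, $o(1)$ depends only on $k$ and tends to zero as $k\to\infty$.

\begin{theorem}\label{thm:rel}
\Cref{alg:ms} uses $\bigO(nk^2\log\log k)$ flops, and its output satisfies
\[
\eff(S)\ge(1-o(1))\frac{\log\log k}{\log k}.
\]
\end{theorem}
\begin{proof}
See \Cref{ssec:relproof}.
\end{proof}

\begin{theorem}\label{thm:rellow}
There is a finite set of distinct points in $\mathbb R^k$ such that, for the squared exponential kernel $\exp(-\|\vec x-\vec x'\|_2^2/2)$, every design $S$ satisfies
\[
\eff(S)\le(1+o(1))\frac{\log\log k}{\log k}.
\]
The same bound holds for $\inf_{t>0}\Ex[\phi_t(S)]/\phi_t^*$ when $S$ is random.
\end{theorem}
\begin{proof}
See \Cref{ssec:rellowproof}.
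\end{proof}

One might expect \Cref{alg:ms} to lose one factor $L$ from dividing the budget and another factor $R$ from the spacing of the thresholds. The two losses do not multiply. The reason is \Cref{lem:greedy}, by which a short greedy run at one noise level also bounds the optimum at all higher noise levels.

\subsection{Summary and comparison of guarantees}\label{ssec:summary}
No algorithm can have both guarantees for large $k$. Let $\K$ be the direct sum of the $k\times k$ all-ones matrix and $\delta\I_{k-1}$, where $0<\delta<1$. A design of finite regret takes exactly one index from the first block. Letting $t\to0$ shows that its efficiency is at most $(1+(k-1)\delta)/k$. Thus every method that always has finite regret, including conceptual GKS, has worst-case efficiency at most $1/k$. \Cref{tab:summary} compares the guarantees.

\begin{table}[!ht]
\centering\small
\begin{tabular}{l|c|c|c}
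Algorithm&Uses $\eta$&Additive loss&Fraction of optimum\\\hline
Greedy~\cite{nwf,ers}&yes&$2\log k!$&$1-1/e$\\
Nikolov~\cite{nik}&yes&$k+o(k)$&\\\hline
Conceptual GKS~\cite{cjs}&no&$k\log(1+f^2k(n-k))$&at most $1/k$\\
Pivoted Cholesky, \eqref{eq:chol}&no&$k\log(2k^2)$&at most $1/k$\\
\Cref{alg:rvs}&no&$k+\bigO(\log k)$&at most $1/k$\\
\Cref{alg:ms}&no&unbounded&$\sim\log\log k/\log k$\\\hline
Best possible&no&at least $(\log2-o(1))k$&$\sim\log\log k/\log k$
\end{tabular}
\caption{Worst-case guarantees for $k$ sensors among $n$ candidates.}\label{tab:summary}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Additional Background}
Marcus and Lopes~\cite{ml} proved that the ratio of the $j$th to the $(j-1)$th elementary symmetric polynomial is concave on the positive orthant of $\mathbb R^d$, for $1\le j\le d$. By Davis's theorem~\cite{davis}, a concave symmetric function of the eigenvalues is a concave function of the matrix. Hence $E_j/E_{j-1}$ is concave on the positive definite $d\times d$ matrices. We use this in the following form.

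\begin{lemma}\label{lem:tangent}
Let $\w\ge\vec0$ satisfy $g_k(\w)>0$, and let $\tau:=\max_i\partial_i\log g_k(\w)$. For all $\z\ge\vec0$ and all integers $0\le a<b\le k$,
\[
\frac{g_b(\z)}{g_b(\w)}\le\frac{g_a(\z)}{g_a(\w)}\left(\frac{\tau\|\z\|_1}{b-a}\right)^{b-a}.
\]
\end{lemma}
\begin{proof}
Write $\K=\mat F\mat F^\top$, where $\mat F$ has full column rank $d\ge k$. Then $g_j(\z)=E_j(\mat F^\top\diag(\z)\mat F)$. For $1\le j\le k$, the function $r_j:=g_j/g_{j-1}$ is therefore concave on the positive orthant, and it is homogeneous of degree one. By concavity and Euler's identity, any two positive vectors $\w,\z$ satisfy
\[
0<r_j(\z)\le r_j(\w)+\nabla r_j(\w)^\top(\z-\w)=\nabla r_j(\w)^\top\z.
\]
Since $\z$ is arbitrary, $\nabla r_j(\w)\ge\vec0$.

Now take $\w,\z$ as in the statement. We may assume $g_b(\z)>0$. By continuity, $\nabla r_j(\w)\ge\vec0$ for $j\le k$, and $r_j(\z)\le\nabla r_j(\w)^\top\z$ for $j\le b$. Thus
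\[
\sum_{j=a+1}^b\frac{r_j(\z)}{r_j(\w)}\le\sum_{j=1}^k\nabla\log r_j(\w)^\top\z=\nabla\log g_k(\w)^\top\z\le\tau\|\z\|_1.
\]
The claim follows from the arithmetic--geometric mean inequality for the $b-a$ terms on the left, whose product telescopes.
\end{proof}

\subsection{Reciprocal Determinants under Volume Sampling}\label{ssec:moment}
A lower bound on the expected determinant, as in~\cite{nik}, would not suffice here, because different rare samples could account for the expectation at different noise levels. We bound the expected reciprocal, which controls the lower tail.

\begin{lemma}\label{lem:moment}
Let $\w$ and $\tau$ be as in \Cref{lem:tangent}, with $\|\w\|_1=k$. Draw a design $S$ with probability $\w^S\det\K_S/g_k(\w)$. Then, for every $t>0$,
\[
\Ex\left[\frac1{\det(\I+t\K_S)}\right]\le\frac{\tau^k}{\sum_{j=0}^k(t/e)^jg_j(\w)}.
\]
\end{lemma}
\begin{proof}
Euler's identity gives $\sum_iw_i\,\partial_i\log g_k(\w)=k$, so $\tau\ge1$. Fix a vector $\y>\vec0$ and an index $0\le j\le k$. Applying \Cref{lem:tangent} with $\z=\w\circ\y$, $a=j$ and $b=k$ gives
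\begin{equation}\label{eq:laplace}
\Ex[\y^S]=\frac{g_k(\w\circ\y)}{g_k(\w)}\le\frac{g_j(\w\circ\y)}{g_j(\w)}\left(\frac{\tau\,\w^\top\y}{k-j}\right)^{k-j}.
\end{equation}
For $j=k$, the last factor is read as $1$ and the bound is an equality.

Let $U$ be a tuple of $k$ independent indices with distribution $\w/k$. Expand $E_j(\K_U)$ as a sum over the $\binom kj$ sets of positions in $U$. A minor with a repeated index vanishes, and each set of $j$ distinct indices occurs in $j!$ orders. Therefore
\begin{equation}\label{eq:iid}
\Ex\bigl[E_j(\K_U)\,\y^U\bigr]=\binom kj\frac{j!\,g_j(\w\circ\y)}{k^j}\left(\frac{\w^\top\y}{k}\right)^{k-j}.
\end{equation}
Put $c_i:=i^i/i!$, with $c_0:=1$. Then $c_i/c_{i-1}\le e$ for $i\ge1$. Comparing~\eqref{eq:laplace} with~\eqref{eq:iid},
\[
g_j(\w)\,\Ex[\y^S]\le\tau^{k-j}\frac{c_k}{c_{k-j}}\,\Ex\bigl[E_j(\K_U)\,\y^U\bigr]\le\tau^ke^j\,\Ex\bigl[E_j(\K_U)\,\y^U\bigr].
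\]
Multiply by $(t/e)^j$ and sum over $j$ to obtain
\begin{equation}\label{eq:compare}
\Bigl(\sum_{j=0}^k(t/e)^jg_j(\w)\Bigr)\Ex[\y^S]\le\tau^k\,\Ex\bigl[\det(\I+t\K_U)\,\y^U\bigr].
\end{equation}

Finally, set $y_i=\exp(-t(\xi_i^2+\zeta_i^2)/2)$, where $\boldsymbol\xi,\boldsymbol\zeta\sim\mathcal N(\vec0,\K)$ are independent of each other and of $S$ and $U$. For any fixed tuple $A$, with or without repetitions, $(\xi_i)_{i\in A}$ is a centered Gaussian vector with covariance $\K_A$. Hence $\Ex_{\boldsymbol\xi,\boldsymbol\zeta}[\y^A]=1/\det(\I+t\K_A)$. Averaging~\eqref{eq:compare} over $\boldsymbol\xi$ and $\boldsymbol\zeta$ turns its right side into $\tau^k$ and proves the lemma.
\end{proof}

\subsection{Bounds for Reweighted Volume Sampling}\label{ssec:addproof}
\begin{proof}[Proof of \Cref{thm:add}]
There are four steps.

\paragraph{Step 1: Cost.}
Each update preserves $\|\w\|_1=k$ and has $1/(k+1)<s<1$. Since $g_k$ is homogeneous and is affine in $w_i$, the update increases $\log g_k$ by
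\[
\log(1+s\tau_i)-k\log(1+s/k)\ge-\log(1-s)-s\ge\frac1{2(k+1)^2}.
\]
We have $\sum_{|J|=k}\w^J\le k^k/k!$, so~\eqref{eq:cm} gives $g_k(\w)\le k^kk!\det\K_{C_k}$. The initial value of $g_k$ is $\det\K_{C_k}>0$. Hence there are $\bigO(k^3\log k)$ updates, and $\w$ always has $\bigO(k^3\log k)$ nonzero entries.

Each derivative $\partial_ig_k(\w)=g_k(\w+\vec e_i)-g_k(\w)$ can thus be read from characteristic polynomials of matrices of order $\poly(k)$. The same holds for $\Delta$. The last line of the algorithm is volume sampling on the support of $\w$, which takes $\poly(k)$ flops~\cite{dr}. The total is $n\poly(k)$.

\paragraph{Step 2: Competing designs.}
On termination, $\tau^k\le(1+1/k)^k\le e$. Apply \Cref{lem:tangent} with $a=0$, $b=j$ and $\z$ the indicator vector of a design $T$. This gives
\begin{equation}\label{eq:upper}
E_j(\K_T)\le e\,(k/j)^jg_j(\w)=e\,(ek/j)^j\,e^{-j}g_j(\w),\qquad1\le j\le k.
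\end{equation}
Now~\eqref{eq:coef} follows from the definition of $\Delta$. Since $(ek/j)^j\le e^k$, multiplying by $t^j$ and summing gives $\reg(S)\le k+1+\Delta$. It remains to bound $\Ex\Delta$.

\paragraph{Step 3: From one noise level to all.}
For $u\in\mathbb R$, define
\[
h(u):=\max_{0\le j\le k}\bigl(\log g_j(\w)-j+ju\bigr),\qquad
\psi(u):=h(u)-\ld(\I+e^u\K_S).
\]
The function $h$ does not depend on $S$. It is piecewise affine, with two unbounded pieces and at most $k-1$ bounded ones. The function $u\mapsto\ld(\I+e^u\K_S)$ is convex, so $\psi$ is concave on each piece. Taking $T=S$ in~\eqref{eq:upper} shows that $\det(\I+e^u\K_S)\le(k+1)e^{k+1}e^{h(u)}$. Hence $\psi\ge-B$, where $B:=2k+1$.

On the leftmost piece, $h=0$ and so $\psi\le\psi(-\infty)=0$. On the rightmost piece, $h$ has slope $k$, and $\psi$ increases to a limit $\psi(+\infty)$. This limit is finite because $\K_S$ is nonsingular. By \Cref{lem:moment}, $\Ex e^{\psi(u)}\le e$ for every real $u$. The bound extends to $u=\pm\infty$ because $S$ takes finitely many values.

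Divide each bounded piece into $2B+2$ equal intervals. Let $\mathcal U$ consist of their endpoints together with $\pm\infty$. Then $|\mathcal U|\le(k-1)(4k+5)+2\le4(k+1)^2$. Put $Y:=\max_{u\in\mathcal U}\psi(u)\ge0$. By Jensen's inequality,
\begin{equation}\label{eq:Y}
\Ex Y\le\log\sum_{u\in\mathcal U}\Ex e^{\psi(u)}\le1+\log4+2\log(k+1)\le B,
\end{equation}
where the last step uses $k\ge2$.

Let $u^*$ maximize $\psi$ on a bounded piece, and let $u_0$ be an endpoint of that piece farthest from $u^*$. Some point of $\mathcal U$ has the form $(1-\lambda)u^*+\lambda u_0$ with $0\le\lambda\le1/(B+1)$. Since $\psi+B$ is nonnegative and concave on the piece,
\[
Y+B\ge\frac B{B+1}\bigl(\psi(u^*)+B\bigr).
\]
On the unbounded pieces $\psi\le Y$. Thus $\sup_u\psi(u)\le(1+1/B)Y+1$, and~\eqref{eq:Y} yields
\begin{equation}\label{eq:sup}
\Ex\sup_u\psi(u)\le3+\log4+2\log(k+1).
\end{equation}

\paragraph{Step 4: From noise levels to coefficients.}
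The numbers $E_0(\K_S),\dots,E_k(\K_S)$ are positive, and they form a log-concave sequence by Newton's inequalities. For each $j$ there is therefore a real $u$ at which $e^{ju}E_j(\K_S)$ is a largest term in the expansion of $\det(\I+e^u\K_S)$. At this $u$,
\[
\psi(u)\ge\log\frac{e^{-j}g_j(\w)}{(k+1)E_j(\K_S)}.
\]
Hence $\Delta\le\sup_u\psi(u)+\log(k+1)$. By~\eqref{eq:sup}, $\Ex\Delta\le3\log(k+1)+5$.
\end{proof}

\subsection{Lower Bound on the Regret}\label{ssec:addlowproof}
\begin{proof}[Proof of \Cref{thm:addlow}]
We first find a $k\times j$ matrix in which no squared maximal minor is much larger than the average. The argument is the usual concentration of spectral statistics~\cite{gz}.

Let $\Om\in\mathbb R^{k\times j}$ have independent standard normal entries. Then $\det(\Om^\top\Om)$ is distributed as a product of independent $\chi^2_i$ variables, $k-j+1\le i\le k$. For $i\ge3$, Jensen's inequality gives $\Ex\log\chi_i^2\ge-\log\Ex[1/\chi_i^2]=\log(i-2)$. Hence
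\begin{equation}\label{eq:wishart}
\Ex\ld(\Om^\top\Om)\ge\log\frac{(k-2)!}{(k-j-2)!}>\log j!+\beta-2\log k.
\end{equation}

For a set $J$ of $j$ rows, let $\Om_J$ be the corresponding square submatrix. Put $s:=\beta^{1/2}$ and $X_J:=\ld(s\I+\Om_J^\top\Om_J)$. A principal minor of order $j-i$ of $\Om_J^\top\Om_J$ has mean $j!/i!$, so
\[
\Ex e^{X_J}=\sum_{i=0}^j\binom jis^i\frac{j!}{i!}\le j!\sum_{i\ge0}\frac{(js)^i}{(i!)^2}\le j!\,e^{2\sqrt{js}}.
\]
Thus $\Ex X_J\le\log j!+2\sqrt{js}$. The function $\sigma\mapsto\log(s+\sigma^2)$ is $s^{-1/2}$-Lipschitz. By Mirsky's inequality for singular values, $X_J$ is $\sqrt{j/s}$-Lipschitz in the Frobenius norm. Gaussian concentration~\cite[Theorem 5.5]{blm} then gives $\Ex e^{\lambda(X_J-\Ex X_J)}\le e^{\lambda^2j/(2s)}$ for all real $\lambda$. There are $e^\beta$ sets $J$, so
\[
\Ex\max_JX_J\le\log j!+2\sqrt{js}+\sqrt{2j\beta/s}\le\log j!+4j^{1/2}\beta^{1/4}.
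\]
Together with~\eqref{eq:wishart}, this shows that some $\Om$ of rank $j$ satisfies
\begin{equation}\label{eq:flat}
\det(\Om^\top\Om)>e^\gamma\det(\Om_J)^2\qquad\text{for all }J.
\end{equation}

Let $\K$ be the direct sum of $\Om\Om^\top$ and $\delta\I_{k-j}$, and let $T$ consist of the $k$ indices of the first block. A design $S$ of finite regret must consist of the whole second block and a set $J$ of $j$ indices from the first, with $\det\Om_J\ne0$. As $\delta\to0$ with $t=\delta^{-1/2}$, the two ratios
\[
\frac{E_j(\K_T)}{E_j(\K_S)}\qquad\text{and}\qquad\frac{\det(\I+t\K_T)}{\det(\I+t\K_S)}
\]
both tend to $\det(\Om^\top\Om)/\det(\Om_J)^2$. There are finitely many $J$, so~\eqref{eq:flat} proves the theorem for small $\delta$.
\end{proof}

\subsection{Bounds for Multiscale Greedy Selection}\label{ssec:relproof}
\begin{lemma}\label{lem:greedy}
If $\phi_s(G(s))\le\theta$, then for all $0<t\le s$,
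\[
\phi_t^*\le\theta+k\log\Bigl(1+\frac ts\bigl(e^{\theta/m}-1\bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
Write $\K$ as the Gram matrix of vectors $\vec f_1,\dots,\vec f_n$. One of the $m$ greedy steps gains at most $\theta/m$. Let $A$ be the set chosen before that step, and let $\mat P:=\I+s\sum_{i\in A}\vec f_i\vec f_i^\top$. Then $\ld\mat P\le\theta$, and $s\,\vec f_i^\top\mat P^{-1}\vec f_i\le e^{\theta/m}-1$ for all $i\notin A$. For any design $T$, the bound $t\le s$ and Hadamard's inequality give
\[
\phi_t(T)\le\ld\Bigl(\mat P+t\sum_{i\in T\setminus A}\vec f_i\vec f_i^\top\Bigr)
\le\ld\mat P+\sum_{i\in T\setminus A}\log\bigl(1+t\,\vec f_i^\top\mat P^{-1}\vec f_i\bigr).
\]
The last sum has at most $k$ terms, and the claim follows.
\end{proof}

\begin{proof}[Proof of \Cref{thm:rel}]
There are $(1+o(1))\log k/\log\log k$ long steps and $\bigO((\log\log k)^2)$ short steps. Hence
\[
\alpha:=\frac mk=(1+o(1))\frac{\log\log k}{\log k},\qquad\alpha R=o(1).
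\]
Before its last line, the algorithm selects at most $(L+3)m\le k$ indices.

For the bisection, let $\sigma^2$ be the largest diagonal entry of $\K$. Then
\[
\log(1+s\sigma^2)\le\phi_s(G(s))\le ms\sigma^2.
\]
So $s=\theta_j/(m\sigma^2)$ and $s'=e^{\theta_j}/\sigma^2$ satisfy $\phi_s(G(s))\le\theta_j\le\phi_{s'}(G(s'))$. One of the two endpoints can always be replaced by $\sqrt{ss'}$ while preserving these inequalities; no monotonicity is needed. Initially $\log(s'/s)=\bigO(k\log k)$, so $\bigO(\log k)$ replacements suffice. The total cost is $\bigO(Lnm^2\log k)=\bigO(nk^2\log\log k)$.

Fix $t>0$. We must show that $\alpha\phi_t^*\le(1+o(1))\phi_t(S)$, uniformly in $t$ and $\K$. Since $S\supseteq G(s_j')$, monotonicity and concavity in $t$ give
\begin{equation}\label{eq:mslow}
(1+\epsilon)\,\phi_t(S)\ge\theta_j\min\{1,t/s_j\},\qquad0\le j\le L.
\end{equation}
When $t\le s_j$, \Cref{lem:greedy} gives
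\begin{equation}\label{eq:msup}
\alpha\phi_t^*\le\alpha\theta_j+m\log\Bigl(1+\frac t{s_j}\bigl(e^{\theta_j/m}-1\bigr)\Bigr)\le(1+\alpha)\theta_j.
\end{equation}

\paragraph{Case 1: $t\le s_0$.}
By~\eqref{eq:msup}, $\alpha\phi_t^*\le2\epsilon$. Every design $T$ has $\phi_t(T)\le t\trace\K_T\le(t/\alpha)\trace\K_H$. Therefore
\[
\phi_t(S)\ge\log(1+t\trace\K_H)\ge\log(1+\alpha\phi_t^*)\ge(1-\epsilon)\alpha\phi_t^*.
\]

\paragraph{Case 2: $s_{j-1}<t\le s_j$ for some $j\ge1$.}
By~\eqref{eq:mslow},
\[
(1+\epsilon)\,\phi_t(S)\ge\max\{\theta_{j-1},\ \theta_jt/s_j\}.
\]
If step $j$ is short, then~\eqref{eq:msup} gives $\alpha\phi_t^*\le(1+\alpha)(1+\epsilon)\theta_{j-1}$, which suffices. If step $j$ is long, then $\theta_j/m\le1/(\alpha\log^2k)=o(1)$. The first inequality in~\eqref{eq:msup} now gives
\[
\alpha\phi_t^*\le\alpha R\,\theta_{j-1}+(1+o(1))\,\theta_jt/s_j\le(1+o(1))\,\phi_t(S).
\]

\paragraph{Case 3: $t>s_L$.}
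Let $T$ be optimal for $\phi_t$. In the greedy pivoted Cholesky factorization of $\I+t\K_T$, the pivot values are nonincreasing and their product is $e^{\phi_t^*}$. The first $m$ pivots thus form a set $T'$ with $\phi_t(T')\ge\alpha\phi_t^*$. By~\eqref{eq:chol} and $C_m\subseteq S$,
\[
\alpha\phi_t^*\le\phi_t(S)+m\log(2m^2).
\]
The last term is $\bigO(k\log\log k)$, while $(1+\epsilon)\phi_t(S)\ge k\log k$ by~\eqref{eq:mslow}.

The three cases cover every $t>0$, whether or not the $s_j$ are increasing.
\end{proof}

\subsection{Upper Bound on the Efficiency}\label{ssec:rellowproof}
\begin{proof}[Proof of \Cref{thm:rellow}]
For large $k$, put
\[
q:=\lceil\log\log k\rceil,\qquad\rho:=q^2\lceil\log k\rceil,\qquad p:=\lfloor\log k/\log\rho\rfloor-3.
\]
Then $p=(1+o(1))\log k/\log\log k$. For each level $1\le j\le p$, set
\[
d_j:=\rho^{j+2}\le k/\rho,\qquad\mu_j:=q^{-j},\qquad t_j:=\frac{d_j}{qk\mu_j}.
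\]
Assign $d_j$ coordinate axes of $\mathbb R^k$ to level $j$, using each axis at most once. This is possible because $\sum_jd_j\le2k/\rho$. For each axis $a$ of level $j$, place $k$ candidates at the point $\sqrt{-\log(1-\mu_j)}\,\vec e_a$. We separate these coincident candidates at the end of the proof.

The kernel equals $1$ for two candidates on the same axis. It equals $\sqrt{(1-\mu_j)(1-\mu_l)}$ for candidates on different axes, of levels $j$ and $l$. Thus $\K=\vec b\vec b^\top+\mat D$, where $\vec b$ has entries in $[0,1]$ and $\mat D$ is block diagonal. Each axis of level $j$ contributes a block of $\mat D$ with all entries equal to $\mu_j$. For $|S|\le k$, the matrix determinant lemma gives
\[
0\le\phi_t(S)-\ld(\I+t\mat D_S)\le\log(1+tk).
\]

Taking $\lfloor k/d_j\rfloor$ candidates from each axis of level $j$ shows that
\begin{equation}\label{eq:optlow}
\phi_{t_j}^*\ge d_j\log\Bigl(1+\frac{1-1/\rho}{q}\Bigr)=(1-o(1))\frac{d_j}{q}.
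\end{equation}
Now let $S$ be any design, with $k_l$ sensors at level $l$. By concavity of the logarithm, level $l$ contributes at most $d_l\log(1+t\mu_lk_l/d_l)\le t\mu_lk_l$ to $\ld(\I+t\mat D_S)$. At $t=t_j$, use the first bound for $l<j$ and the second for $l\ge j$. Since $t_jk\le k^2$,
\[
\phi_{t_j}(S)\le\log(1+k^2)+d_j\sum_{i\ge1}\rho^{-i}\log\bigl(1+(\rho q)^i\bigr)+\frac{d_j}q\sum_{l\ge j}q^{j-l}\frac{k_l}k.
\]
After division by $d_j/q$, the first two terms are $\bigO(q\log k/\rho^3)$ and $\bigO(q\log\rho/\rho)$. Both are $\bigO(1/\log k)$. For the third term, $\sum_j\sum_{l\ge j}q^{j-l}k_l/k\le q/(q-1)$. Combining these bounds with~\eqref{eq:optlow},
\begin{equation}\label{eq:avg}
\frac1p\sum_{j=1}^p\frac{\phi_{t_j}(S)}{\phi_{t_j}^*}\le\frac{1+o(1)}p+\bigO\Bigl(\frac1{\log k}\Bigr)=(1+o(1))\frac{\log\log k}{\log k}.
\end{equation}

The left side is continuous in the candidate locations, and there are finitely many designs. So~\eqref{eq:avg} survives a sufficiently small perturbation that makes the points distinct, after which $\K$ is positive definite. The first claim follows because a minimum is at most an average. Taking expectations in~\eqref{eq:avg} gives the second.
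\end{proof}

\section{Conclusion}
The cost of not knowing the noise level depends on how it is measured. As a difference of log-determinants, the worst-case cost lies between $(\log2-o(1))k$ and $k+\bigO(\log k)$. The upper bound is attained in polynomial time and matches, to leading order, Nikolov's guarantee for known noise. As a ratio, the cost is a factor $(1+o(1))\log k/\log\log k$. Hence no method that ignores $\eta$ can share the constant-factor guarantee of the greedy algorithm.

Several questions remain. We have not determined the optimal regret per sensor within the interval $[\log2,1]$. \Cref{alg:rvs} is randomized, and our bound on its cost has high degree in $k$, so a deterministic version at the cost of pivoted QR would be useful. Finally, the example in \Cref{thm:rellow} has growing dimension. It leaves open whether constant efficiency is possible for squared exponential or Mat\'ern kernels in a fixed dimension.

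\end{document}
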